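\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{example}[definition]{Example}

\newcommand{\R}{\mathcal{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\SP}{\mathcal{SP}}
\newcommand{\mstep}{\mathrel{\circ\!\!\!\to}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\dn}{{\downarrow}}
\newcommand{\capp}{\mathrm{cap}}
\newcommand{\asc}{\mathsf{a}}
\newcommand{\dsc}{\mathsf{d}}

\begin{document}

\title{Unique Normal Forms w.r.t.\ Conversion\\ without a Fixed Linearization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
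Conditional linearization proves uniqueness of normal forms w.r.t.\ conversion
(UNC) by separating the repeated variables of each left-hand side and showing
that the resulting conditional system is confluent. One has to decide in
advance which copy of a variable is passed to the right-hand side. We give a
critical pair criterion in which this choice is made separately for each
overlap. It applies to systems that split into a base and a set of upper rules.
The base has its own function symbols, and its linearization must be confluent,
also under signature extension. The upper rules may be non-left-linear,
duplicating and non-terminating, but their linearizations may overlap one
another only at the root. The parallel-closed and strongly closed criteria of
Aoto and Toyama fall under the case of no upper rules, and Chew's theorem under
the case of an empty base. The criterion also covers non-confluent systems to
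which none of these applies. A variant admits surjective pairing as the base,
provided that the pairing symbols do not occur in upper left-hand sides. It
reduces UNC of combinatory logic with surjective pairing, with or without the
parallel conditional, to a syntactic check.
\end{abstract}

\section{Introduction}

Normal forms can serve as names for equivalence classes only if no class
contains two of them. A term rewriting system (TRS) with this property is said
to have \emph{unique normal forms w.r.t.\ conversion} (UNC). Confluence is the
usual way to establish it. However, rules that test two arguments for equality
often destroy confluence while leaving UNC intact. Combinatory logic with
surjective pairing is a classical example \cite{Klo80,KdV89,dV99}.

Several results handle such rules by renaming the repeated variables of a
left-hand side apart. The \emph{conditional linearization} of Klop and de Vrijer
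(see \cite{dV99}) replaces $f(x,x)\to g(x)$ by
$f(x_1,x_2)\to g(x_i)\Leftarrow x_1\approx x_2$ for a fixed $i$. Aoto and Toyama
combined it with the closure conditions of \cite{Hue80,Toy88}.

\begin{proposition}[{\cite[Corollaries 11 and 14]{AT18}}]\label{prop:AT}
A TRS has UNC if it has a parallel-closed conditional linearization, or if it is
right-linear and has a strongly closed one.
\end{proposition}

Here critical pairs may be closed by rewriting, but one choice of $i$ must serve
all of them. Chew's theorem, proved completely by Mano and Ogawa, makes the
opposite trade. A TRS is \emph{compatible} if every two rules have
linearizations that overlap at most at the root, with identical results.

\begin{proposition}[\cite{Che81,MO01}]\label{prop:Chew}
Compatible TRSs have UNC.
\end{proposition}

Now the choice may depend on the pair of rules, but there are no closing steps
and no overlaps below the root. Toyama and Oyamaguchi allow both a free choice
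and closing steps, at the price of excluding duplicating rules such as the rule
for the combinator $S$.

\begin{proposition}[{\cite{TO01}; see also \cite[Theorem 18]{AT18}}]\label{prop:TO}
A non-duplicating TRS has UNC if its left-right separated linearization is
weight-decreasing joinable.
\end{proposition}

Root overlaps were also studied by Verma \cite{Ver97}, and confluence of a
conditional system for the parallel conditional by Czajka \cite{Cza17}. Kahrs and
Smith \cite{KS16} consider non-$\omega$-overlapping TRSs, which have no critical
pairs. We neither use their result nor claim to subsume it.

This paper combines a free choice with closing steps for systems that may be
duplicating. Its contributions are the following.
\begin{itemize}
\item We prove a UNC criterion that extends both Proposition~\ref{prop:AT} and
Proposition~\ref{prop:Chew} (Theorem~\ref{thm:main}). Only a part of the system,
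the \emph{base}, needs a confluent linearization. The base has its own function
symbols, and the other rules may overlap one another only at the root. Each
overlap of these other rules may use its own choice of copies. The extension is
proper (Example~\ref{ex:main}).
\item We prove a variant for a non-left-linear base that has UNC and a confluent
left-linear presentation, and whose symbols occur in no other left-hand side
(Theorem~\ref{thm:pres}). It follows that surjective pairing can be added to any
compatible TRS that uses the pairing symbols only in right-hand sides
(Corollary~\ref{cor:sp}).
\item We deduce UNC of combinatory logic with both surjective pairing and the
parallel conditional from a syntactic check (Corollary~\ref{cor:cl}). The check
also covers pairing alone. UNC is known for that system, but the conclusion of
\cite{AT18} singles it out as beyond the reach of automatable criteria.
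\end{itemize}
The proofs do not establish confluence of the whole system. They construct a
model in which two given normal forms have different values.

Section~2 fixes notation. Section~3 presents the main criterion and Section~4 its
variant. Section~5 states what remains open. The longer proofs are in the
appendices.

\section{Preliminaries}

We use the standard notions of \cite{BN98}. Terms are built from a signature $\F$
and a set $\V$ of variables. A \emph{conditional TRS} (CTRS) is a finite set of
rules $l\to r\Leftarrow\Gamma$, where $\Gamma$ is a finite set of equations,
$l\notin\V$ and $\V(r,\Gamma)\subseteq\V(l)$. Rules need not be left-linear. A
TRS is a CTRS without conditions. All CTRSs are \emph{semi-equational}: $\to_\R$
is the least relation such that $C[l\sigma]\to_\R C[r\sigma]$ whenever
$l\to r\Leftarrow\Gamma\in\R$ and $s\sigma\leftrightarrow^*_\R t\sigma$ for all
$s\approx t\in\Gamma$. The system $\R$ has UNC if any two convertible normal
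forms are equal.

Let $A$ be the algebra of terms modulo $\leftrightarrow^*_\R$, and let $[t]\in A$
be the class of $t$. An assignment $\V\to A$ that satisfies the conditions of a
rule gives its two sides the same value. We write $\Gamma\vdash\Sigma$ if every
assignment satisfying $\Gamma$ satisfies $\Sigma$. The conditions of a subsystem
of $\R$ are always evaluated in $A$, that is, by conversion in the whole of $\R$.

Let $\Q\subseteq\R$. A \emph{step under} $\Gamma$ has the form
$C[l\sigma]\to_{\Q,\Gamma}C[r\sigma]$, where $l\to r\Leftarrow\Sigma\in\Q$ and
$\Gamma\vdash\Sigma\sigma$. The \emph{multi-step} relation $\mstep_{\Q,\Gamma}$ is
the least reflexive relation such that
\begin{itemize}
\item $f(\vec s)\mstep f(\vec t\,)$ if $s_i\mstep t_i$ for all $i$, and
\item $l\sigma\mstep r\sigma'$ if $l\to r\Leftarrow\Sigma\in\Q$,
$\Gamma\vdash\Sigma\sigma$ and $x\sigma\mstep x\sigma'$ for all $x\in\V(l)$.
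\end{itemize}
It contains the parallel steps under $\Gamma$.

We unify only linear terms without common variables. Their most general unifier
(mgu) is chosen to map each variable either to itself or to the subterm of the
other term at the same position. Suppose $l_i\to r_i\Leftarrow\Gamma_i$ ($i=1,2$)
are left-linear and $\theta=\mathrm{mgu}(l_1,l_2|_p)$ for a non-variable position
$p$. Then $\Gamma_1\theta\cup\Gamma_2\theta\Rightarrow
\langle l_2[r_1]_p\theta,r_2\theta\rangle$ is a \emph{conditional critical pair},
unless $p$ is the root and the rules are variants. It is an \emph{overlay} pair
if $p$ is the root, and \emph{inner-outer} otherwise.

A \emph{partial linearization} of a TRS replaces each rule $l\to r$ by a rule
$l'\to r'\Leftarrow\Gamma$. Here $l'\delta=l$ and $r'\delta=r$ for a map $\delta$
from variables to variables, and $\Gamma$ equates the distinct variables of $l'$
that have the same image under $\delta$. The TRS itself is a partial
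linearization. The left-linear ones are the conditional linearizations. The
following is the usual argument \cite{dV99}.

\begin{lemma}\label{lem:partial}
If a partial linearization $\R'$ of a TRS $\R$ has UNC, then so has $\R$.
\end{lemma}

\begin{proof}
As ${\to_\R}\subseteq{\to_{\R'}}$, it suffices to show that each $\R$-normal form
$t$ is $\R'$-normal. By induction its proper subterms are. Suppose $t=l'\sigma$
is an $\R'$-redex. If $x\delta=y\delta$, then $x\sigma$ and $y\sigma$ are
convertible $\R'$-normal forms, hence equal. Thus $t$ is an instance of $l$, a
contradiction.
\end{proof}

\section{Linearization chosen for each overlap}

Section~\ref{sec:split} introduces the division into base and upper rules and
the closure conditions. Section~\ref{sec:unc} states the criterion and compares it
with earlier ones. Section~\ref{sec:auto} explains how to check it.

\subsection{Splittings and links}\label{sec:split}

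Given a partition $\F=\F_0\uplus\F_1$, let $\capp(t)$ be obtained from $t$ by
replacing all maximal subterms with root in $\F_0\cup\V$ by distinct fresh
variables.

\begin{definition}
A \emph{splitting} of a CTRS $\R$ consists of partitions $\F=\F_0\uplus\F_1$ and
$\R=\B\uplus\U$, into \emph{base} and \emph{upper} rules, such that:
\begin{enumerate}
\item[(S1)] both sides of each base rule are terms over $\F_0$;
\item[(S2)] each upper left-hand side has its root in $\F_1$;
\item[(S3)] $\capp(q)$ and $\capp(l)$ do not unify, for any subpattern $q$ and
upper left-hand side $l$.
\end{enumerate}
Here a \emph{subpattern} is a proper subterm, with root in $\F_1$, of an upper
left-hand side.
\end{definition}

Upper rules may use $\F_0$ on both sides. For $\F_0=\emptyset$, (S3) says that
linearized left-hand sides overlap only at the root.

\begin{definition}
A set of rules is \emph{stably confluent} if it is confluent on the terms over
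every extension of $\F$, however the new symbols are interpreted in $A$.
Conditions are evaluated in $A$, a variable $x$ having the value $[x]$.
\end{definition}

For an upper rule $l\to r\Leftarrow\Gamma$, let $l^\flat$ be obtained by
replacing the variable occurrences of $l$ by distinct fresh variables. For
$z\in\V(l^\flat)$, let $\hat z$ be the variable that $z$ replaces. The
\emph{links} of the rule under a substitution $\theta$ are the equations
\[
L=\{\hat z\approx z\theta\mid z\in\V(l^\flat)\}.
\]
These are the conditions of the left-right separated linearization of
\cite{TO01}. We use them in one direction only: a \emph{link step} replaces one
occurrence of $\hat z$ by $z\theta$. Thus it selects a copy for that occurrence.
When the assumptions $\Gamma$ are understood, $\leadsto_L$ is the reflexive
transitive closure of the link steps together with $\leftrightarrow_{\B,\Gamma}$.

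\begin{definition}\label{def:closed}
Fix a splitting, and rename rules apart.
\begin{enumerate}
\item[(i)] An \emph{overlay} is an ordered pair of upper rules
$l_i\to r_i\Leftarrow\Gamma_i$ $(i=1,2)$ such that $l_1^\flat$ and $l_2^\flat$
have an mgu $\theta$. Let $L_1,L_2$ be their links under $\theta$, and let
$\Gamma=\Gamma_1\cup\Gamma_2\cup L_1\cup L_2$. The overlay is \emph{closed} if,
for some terms $u,w$,
\[
r_1\leadsto_{L_1}u\mstep_{\R,\Gamma}w
\qquad\text{and}\qquad
r_2\mathrel{({\leadsto_{L_2}}\cup{\to_{\R,\Gamma}})^*}w .
\]
\item[(ii)] An \emph{inner overlap} consists of an upper rule
$l\to r\Leftarrow\Gamma_1$, a left-linear base rule
$l_0\to r_0\Leftarrow\Gamma_0$ and a non-variable position $p$ of $l^\flat$ such
that $l^\flat|_p$ and $l_0$ have an mgu $\theta$. Let $L$ be the links under
$\theta$, $\Gamma=\Gamma_1\cup\Gamma_0\theta\cup L$ and $u=l^\flat[r_0]_p\theta$.
The overlap is \emph{closed} if there are an upper rule
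$l'\to r'\Leftarrow\Gamma'$ and substitutions $\mu,\kappa$ with
\[
u=l'^\flat\kappa,\quad \Gamma\vdash\Gamma'\mu,\quad r\leadsto_L r'\mu,\quad
\hat z\mu\leadsto_L z\kappa\ \text{ for all }z\in\V(l'^\flat).
\]
\end{enumerate}
An overlap of either kind also counts as closed if no assignment satisfies
$\Gamma$.
\end{definition}

The overlay of a rule with itself is always closed, by selecting the same copies
on both sides. Condition (ii) says that, after the base step, some upper rule
still matches at the root and gives the same result up to links and base
conversion.

\subsection{UNC by closed overlaps}\label{sec:unc}

We can now state the main result. It is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
A semi-equational CTRS has UNC if it has a splitting $\B\uplus\U$ such that
\begin{enumerate}
\item[(1)] $\B$ is left-linear and stably confluent (if $\U=\emptyset$, confluence
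is enough), and
\item[(2)] all overlays and inner overlaps are closed.
\end{enumerate}
\end{theorem}

By Lemma~\ref{lem:partial} we obtain the following.

\begin{corollary}\label{cor:main}
A TRS has UNC if one of its partial linearizations satisfies the hypotheses of
Theorem~\ref{thm:main}.
\end{corollary}

For $\U=\emptyset$ this is the classical conditional linearization technique, and
so it includes Proposition~\ref{prop:AT}. The new content is the case
$\U\neq\emptyset$. For $\F_0=\emptyset$ no confluence hypothesis remains.

\begin{corollary}\label{cor:overlay}
A TRS has UNC if its linearized left-hand sides overlap only at the root and all
its overlays are closed, taking $\B=\emptyset$.
\end{corollary}

Proposition~\ref{prop:Chew} is the special case in which every overlay is closed
by link steps alone.

\begin{example}\label{ex:main}
Let
\[
\R=\left\{
\begin{array}{lcll@{\qquad}lcll}
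x+y&\to&y+x&(1)& h(x)&\to&g(x,x)&(5)\\
m(x+x,y)&\to&h(x)&(2)& c(x)&\to&m(x+c(x),0)&(6)\\
m(x+y,x)&\to&g(x,x)&(3)& a&\to&c(a)&(7)\\
m(y+x,x)&\to&g(x,x)&(4)
\end{array}\right\}
\]
Take $\F_0=\{+\}$ and $\B=\{(1)\}$. There are no subpatterns. The base has no
critical pairs, so it is stably confluent by Proposition~\ref{prop:stable} below.

Rules (2), (3), (4) all have $l^\flat=m(z_1+z_2,z_3)$. They link $x$ to
$\{z_1,z_2\}$, $\{z_1,z_3\}$ and $\{z_2,z_3\}$, respectively. Any two of these
sets share some $z_i$. Link steps turn the two right-hand sides into $h(z_i)$ or
$g(z_i,z_i)$, and at most one step with (5) closes the overlay in either order.
The inner overlaps of (1) with (2), (3), (4) are closed by (2), (4), (3),
respectively, with $\mu$ the identity. Hence $\R$ has UNC.

Proposition~\ref{prop:AT} does not apply. A conditional linearization makes some
$z_i$ the first argument of the right-hand side of each of (2), (3), (4). No
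$z_i$ lies in all three sets. So there is an overlay pair $\langle u,v\rangle$
whose first arguments are $z_i$ and $z_j$ with $i\ne j$. Substitute $h(h(0))$ for
$z_i$, and its normal form $t$ for the other variables. The conditions hold.
Every reduct of the instance of $v$ has first argument $t$, but no parallel step
from the instance of $u$ gives such a term. Thus the linearization is neither
parallel-closed nor strongly closed. Proposition~\ref{prop:Chew} fails because of
the inner overlaps, and Proposition~\ref{prop:TO} because (5) is duplicating.

Nor is $\R$ confluent, by the argument of \cite{Klo80}. We have
$a\to^*m(c(a)+c(a),0)\to^*s$ for $s=g(c(a),c(a))$, and hence also $a\to^*c(s)$.
All reducts of $s$ have root $g$. Suppose that some $c(s')$, where $s'$ has root
$g$, reduces to a term with root outside $\{c,m\}$. Take a shortest such
reduction. It passes through a term $m(s''+c(s''),0)$, where $s''$ has root $g$.
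Its next root step needs a common reduct of two of $s''$, $c(s'')$ and $0$. So
$c(s'')$ reaches root $g$ or $0$ in fewer steps, a contradiction. Thus $s$ and
$c(s)$ are not joinable.
\end{example}

The next example shows that links cannot be treated as unoriented equations, as
they are in \cite{TO01} for non-duplicating systems. It adapts the argument of
Plotkin and Simpson against Mal'cev operators (see \cite{Sel03}).

\begin{example}
Consider the rules $M(x,y,y)\to x$ and $M(x',x',y')\to y'$ together with
\[
f(x,y)\to M(0,x,M(1,y,f(x,y))),\qquad a\to f(a,1),\qquad b\to f(0,b).
\]
Only the first two rules overlap. Their links give
$x\approx z_1\approx x'\approx z_2\approx y\approx z_3\approx y'$, so their
right-hand sides are equal modulo the links. Yet $a\to^*M(0,a,f(a,1))\to^*0$ and
$b\to^*M(1,b,f(0,b))\to^*1$. Hence both $a$ and $b$ also reduce to $f(0,1)$, and
the normal forms $0$ and $1$ are convertible.
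\end{example}

\subsection{Automation}\label{sec:auto}

Stable confluence follows from the criteria of van Oostrom \cite{vO97} and Huet
\cite{Hue80}, transferred by semantic labelling \cite{Zan95}. The proof is in
Appendix~\ref{app:aux}.

\begin{proposition}\label{prop:stable}
A left-linear $\B\subseteq\R$ is stably confluent in each of the following cases,
where $\Gamma\Rightarrow\langle u,v\rangle$ ranges over its conditional critical
pairs with satisfiable $\Gamma$, and all steps are $\B$-steps under $\Gamma$.
\begin{enumerate}
\item[(i)] Inner-outer pairs satisfy $u\mstep v$, and overlay pairs satisfy
$u\mstep\circ\gets^*v$.
\item[(ii)] $\B$ is linear, and all pairs satisfy $u\to^*\circ\gets^=v$ and
$u\to^=\circ\gets^*v$.
\end{enumerate}
\end{proposition}

Over a finite signature, a TRS has finitely many partial linearizations up to
renaming. Each has finitely many splittings and overlaps, and (S1)--(S3) are
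decidable. As in \cite{AT18}, one can establish $\Gamma\vdash\Sigma$ by computing
the congruence closure of $\Gamma$. Restrict the terms in a closing diagram to the
variables of the overlap, and bound their size. Then the searches required by
Definition~\ref{def:closed} and Proposition~\ref{prop:stable} are finite. Each
bound therefore gives a decidable sufficient condition for UNC.

\section{UNC with surjective pairing}

The base need not be left-linear if its symbols do not occur in upper left-hand
sides. A \emph{left-linear presentation} of an unconditional base $\B$ is a set
$\B'$ of unconditional rules $l\to r$ over $\F_0$ with the same equational theory
as $\B$, where $l$ is linear and $\V(r)\subseteq\V(l)$. We allow $l$ to be a
variable. The next theorem is also proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:pres}
A semi-equational CTRS has UNC if it has a splitting $\B\uplus\U$ such that
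\begin{enumerate}
\item[(1)] $\B$ is a TRS that has UNC on the terms over $\F$ and has a stably
confluent left-linear presentation,
\item[(2)] no symbol of $\F_0$ occurs in an upper left-hand side, and
\item[(3)] all overlays are closed.
\end{enumerate}
\end{theorem}

Let $\SP$ consist of $\pi_i(\langle x_1,x_2\rangle)\to x_i$ ($i=1,2$) and
$\langle\pi_1(x),\pi_2(x)\rangle\to x$. Reading the last rule as an expansion is a
familiar device (see e.g.\ \cite{Sto06}). It gives the following lemma, verified
in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:sp}
$\SP$ satisfies condition (1) of Theorem~\ref{thm:pres}.
\end{lemma}

Taking $\F_0$ to be the three symbols of $\SP$, we get:

\begin{corollary}\label{cor:sp}
Let $\Q$ be a TRS whose left-hand sides contain no symbol of $\SP$ and, when
linearized, overlap only at the root. If its overlays are closed over the base
$\SP$, in particular if $\Q$ is compatible, then $\Q\cup\SP$ has UNC.
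\end{corollary}

In the following applicative systems, juxtaposition denotes a binary symbol and
associates to the left.
\[
\begin{array}{llll}
\mathcal{CL}:& Sxyz\to xz(yz), & Kxy\to x, & Ix\to x\\
\mathcal{PC}:& CTxy\to x, & CFxy\to y, & Czxx\to x\\
\mathcal{D}:& D_1(Dxy)\to x, & D_2(Dxy)\to y, & D(D_1x)(D_2x)\to x
\end{array}
\]
They share the application symbol, so modularity of UNC for disjoint unions does
not apply. We first uncurry the pairing constants (cf.\ \cite{Kah95}).

\begin{corollary}\label{cor:cl}
Both $\mathcal{CL}\cup\mathcal{PC}\cup\mathcal{D}$ and
$\mathcal{CL}\cup\mathcal{D}$ have UNC.
\end{corollary}

\begin{proof}
Let $\Q_0$ be $\mathcal{CL}\cup\mathcal{PC}$ or $\mathcal{CL}$. Let $\Q_1$ consist
of $Dxy\to\langle x,y\rangle$ and $D_ix\to\pi_i(x)$ ($i=1,2$), and put
$\Q=\Q_0\cup\Q_1$. Comparing head constants and numbers of arguments shows that
there are no overlaps below the root. Distinct rules overlap only when $Czxx$
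meets one of the other rules for $C$, and link steps close these overlays. So
$\Q\cup\SP$ has UNC by Corollary~\ref{cor:sp}. Its conversion contains that of
$\Q_0\cup\mathcal{D}$.

The system $\Q_1$ terminates, since each step removes a constant. Let $t$ be a
normal form of $\Q_0\cup\mathcal{D}$ over the original signature, and let $t'$ be
a $\Q_1$-normal form of $t$. Replacing every $\langle u,v\rangle$ by $Duv$ and
every $\pi_i(u)$ by $D_iu$ maps $t'$ back to $t$. It also maps redexes of
$\Q_0\cup\SP$ to redexes of $\Q_0\cup\mathcal{D}$. Hence $t'$ is a normal form of
$\Q\cup\SP$. If $s,t$ are convertible normal forms, we therefore get $s'=t'$ and
so $s=t$.
\end{proof}

\section{Conclusion}

For the upper rules of a splitting, the linearization can be chosen anew at each
overlap, even when rules duplicate and overlaps are closed by rewriting. This
puts the criteria of Aoto and Toyama and Chew's theorem under one statement, and
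the same model handles surjective pairing. We have not implemented the criteria.

The splitting is a real restriction of our proof. Base rules cannot call upper
symbols, and an upper rule cannot be the inner rule of an overlap. We do not know
whether these restrictions can be lifted.

\appendix

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:pres}}\label{app:main}

A confluent system has UNC, so in Theorem~\ref{thm:main} we may assume that $\B$
is stably confluent. We call this \emph{Case I} and put $\B'=\B$. \emph{Case II}
is the setting of Theorem~\ref{thm:pres}, with $\B'$ the given presentation. In
both cases $\B'$ is left-linear, stably confluent and valid in $A$.

Suppose that $n\ne n'$ are convertible normal forms, chosen so that the larger of
their sizes is minimal. Then
\begin{equation}\label{eq:min}
\text{any two convertible proper subterms of $n$ or $n'$ are equal.}
\end{equation}
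We build a model of $\R$ that separates $n$ from $n'$. Its elements are ideals of
finite approximations, as in filter models \cite{BCD83} and in the semantics of
non-deterministic programs \cite{GHLR99}. Each ideal also carries a class in $A$,
which decides the conditions of the rules.

\subsection{Approximants}

Add to $\F$ a \emph{join symbol} $\sqcup_a$ of each arity $m\ge0$, for each
$a\in A$, and interpret it in $A$ as the constant function $a$. Every term $\tau$
over the extended signature then has a class $[\tau]\in A$. It is an
\emph{approximant} if all arguments of each $\sqcup_a$ in it have class $a$. Let
$\Theta$ be the set of approximants. It contains the ordinary terms. A
\emph{$\Theta$-substitution} is a map $\rho:\V\to\Theta$. It satisfies $\Gamma$ if
the assignment $x\mapsto[x\rho]$ does.

Let $\le$ be the least preorder on $\Theta$ that is closed under contexts,
contains the $\B'$-steps and their inverses, and satisfies
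\[
\tau_i\le\sqcup_a(\vec\tau),\qquad\quad
\sqcup_a(\vec\tau)\le\tau'\ \text{ if $[\tau']=a$ and $\tau_i\le\tau'$ for all $i$}.
\]
Comparable approximants have the same class. We use two kinds of steps on
$\Theta$, both allowed in any context.
\begin{itemize}
\item A \emph{descending} step $\to_\dsc$ is a $\B'$-step or a \emph{selection}
$\sqcup_a(\vec\tau)\to\tau_i$.
\item An \emph{ascending} step $\to_\asc$ is a $\B'$-step or a \emph{join step}
$\sqcup_a(\vec\tau)\to\tau'$, where $[\tau']=a$ and $\tau_i\le\tau'$ for all $i$.
\end{itemize}
The next lemma describes $\le$ by commuting relations, in the manner of
\cite{LA96}.

\begin{lemma}\label{lem:valley}
$\tau\le\tau'$ iff $\tau\to_\asc^*w$ and $\tau'\to_\dsc^*w$ for some $w\in\Theta$.
\end{lemma}

\begin{proof}
The ``if'' part is immediate. For the converse, define $\to_j$ and
$\sqsubseteq_j$ by induction. Let $\to_0$ consist of the $\B'$-steps. Write
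$\tau\sqsubseteq_j\tau'$ if $\tau\to_j^*w$ and $\tau'\to_\dsc^*w$ for some $w$. Let
$\to_{j+1}$ add to $\to_j$ the join steps in which $\tau_i\sqsubseteq_j\tau'$ for
all $i$. We show that $\to_j$ commutes with $\to_\dsc$. This makes
$\sqsubseteq_j$ transitive.

The relation $\to_0$ is confluent by stable confluence. It commutes with
selections by the parallel moves argument. Indeed, both sets of rules are
left-linear, they do not overlap, and conditions depend only on classes, which
all steps preserve. So $\to_0$ commutes with $\to_\dsc$.

Assume the claim for $j$. Write $s\rightrightarrows t$ for performing join steps
of $\to_{j+1}$ at parallel positions. We show:
\[
\text{if $s\rightrightarrows t$ and $s\to_\dsc s'$, then
$s'\rightrightarrows t'\sqsubseteq_j t$ for some $t'$.}
\]
\begin{itemize}
\item Suppose the descending step rewrites an argument $\tau_i$ of a contracted
join $\sqcup_a(\vec\tau)\to\tau'$ to $\tau_i''$. Then
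$\tau_i''\sqsubseteq_j\tau_i\sqsubseteq_j\tau'$, so $t'=t$ works.
\item Suppose it selects the argument $\tau_i$ of such a join. Let $t'$ be $t$
with the corresponding occurrence of $\tau'$ replaced by $\tau_i$.
\item Otherwise each contracted join is parallel to the descending redex or lies
in the instance of a variable of its linear left-hand side. The same rule then
gives $t\to_\dsc t'$, and contracting the residuals of the joins gives
$s'\rightrightarrows t'$.
\end{itemize}
By transitivity of $\sqsubseteq_j$, the displayed statement extends to
$s\to_\dsc^*s'$. Together with the claim for $j$, this shows that $s\to_{j+1}t$
and $s\to_\dsc^*s'$ imply $s'\sqsubseteq_{j+1}t$. Commutation follows by induction
on the number of $\to_{j+1}$-steps.

The union of the increasing relations $\sqsubseteq_j$ is thus a preorder with all
the properties that define $\le$. Hence it contains $\le$.
\end{proof}

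\begin{lemma}\label{lem:inv}
Let $f,g\in\F_1$.
\begin{enumerate}
\item[(i)] If $f(\vec\tau)\le g(\vec\tau\,')$, then $f=g$ and $\tau_i\le\tau_i'$ for
all $i$.
\item[(ii)] In Case II, an ordinary term $t$ comparable with $f(\vec\tau)$ has a
subterm with root $f$ and class $[t]$.
\end{enumerate}
\end{lemma}

\begin{proof}
In Case I no step applies at a root in $\F_1$, so (i) follows from
Lemma~\ref{lem:valley}.

Consider Case II. Call the maximal subterms with root outside $\F_0$
\emph{principal}. By induction on the number of steps, an ascending or descending
reduct of $f(\vec\tau)$ has the form $C[w_1,\ldots,w_m]$, where $C$ is a context
over $\F_0$ with $x\to_{\B'}^*C[x,\ldots,x]$, and each $w_i$ arises from
$f(\vec\tau)$ by steps of the same kind below the root. This uses that the rules
of $\B'$ are unconditional, left-linear and over $\F_0$. We have $m\ge1$, since
otherwise any two variables would be $\B$-convertible, contrary to UNC of $\B$.

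Take the common reduct $w$ from Lemma~\ref{lem:valley} and a principal subterm
$w_1$ of it. In (i), $w_1$ arises from $f(\vec\tau)$ by ascending steps and from
$g(\vec\tau\,')$ by descending steps, all below the root. This proves (i). In
(ii), $w_1$ has root $f$ and class $[t]$. As $t$ has no joins, $w$ is a
$\B'$-reduct of $t$. Each principal subterm of such a reduct arises from a
principal subterm of $t$ by steps below the root, which keep its root and class.
\end{proof}

\begin{lemma}\label{lem:cap}
No instance in $\Theta$ of $\capp(q)$, for a subpattern $q$, is comparable with an
instance of an upper left-hand side $l$.
\end{lemma}

\begin{proof}
Otherwise, by repeated use of Lemma~\ref{lem:inv}(i), $\capp(q)$ and $\capp(l)$
agree at all common non-variable positions. Being linear, they unify. This
contradicts (S3).
\end{proof}

\subsection{The model}

An \emph{ideal of class} $a$ is a downward closed set $X$ of approximants of class
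$a$ that is closed under the symbols $\sqcup_a$, including the nullary one. We
write $[X]=a$. The set $\dn\tau=\{\tau'\mid\tau'\le\tau\}$ is an ideal. The ideal
generated by a set consists of the approximants below a finite join of its
members.

A \emph{valuation} $\eta$ maps variables to ideals. It satisfies $\Gamma$ if
$x\mapsto[\eta(x)]$ does. We write $\rho\in\eta$ if $x\rho\in\eta(x)$ for all $x$,
and $\dn\rho$ for the valuation $x\mapsto\dn(x\rho)$. Finitely many $\rho\in\eta$
always have a pointwise upper bound in $\eta$.

An approximant is \emph{live} if it is a subterm of $n$ or $n'$ with root in
$\F_1$, or an instance of $\capp(q)$ for a subpattern $q$. By induction on
$k\le\omega$ we define operations $f_k$ on ideals, and write $\sem{t}_k\eta$ for
the resulting value of a term. Let $f_k(X_1,\ldots,X_m)$ be the ideal of class
$f([X_1],\ldots,[X_m])$ generated by:
\begin{enumerate}
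\item[(G1)] all $f(\vec\tau)$ with $\tau_i\in X_i$ such that $f\in\F_0$ or
$f(\vec\tau)$ is live;
\item[(G2)] all members of $\sem{r}_j(\dn\rho)$, where $j<k$,
$f(p_1,\ldots,p_m)\to r\Leftarrow\Gamma$ is an upper rule, $\rho$ satisfies
$\Gamma$, and $p_i\rho\in X_i$ for all $i$.
\end{enumerate}
The generators (G2) have the right class because the rules are valid in $A$. The
operations are monotone in $k$ and in their arguments. Each member of
$f_\omega(\vec X)$ depends on finitely many members of the $X_i$ and finitely many
indices $j$. So, by induction on $t$,
\begin{equation}\label{eq:cont}
\sem{t}_\omega\eta=\bigcup\{\sem{t}_j(\dn\rho)\mid j<\omega,\ \rho\in\eta\}.
\end{equation}

An ordinary term is \emph{passive} if each of its subterms with root in $\F_1$ is
an instance of $\capp(q)$ for some subpattern $q$. Terms over $\F_0$ are passive.
So are the proper subterms of $l$ and $l^\flat$ for an upper left-hand side $l$,
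and hence the terms $z\theta$ in the links of any overlap. The proper subterms of
$u=l^\flat[r_0]_p\theta$ in an inner overlap are passive too. Indeed, $p$ carries a
symbol of $\F_0$, so the caps above $p$ are unchanged, and $r_0\theta$ is built by
symbols of $\F_0$ from passive terms.

\begin{lemma}\label{lem:passive}
If $t$ is passive and $k\le\omega$, then
$\sem{t}_k\eta=\{\tau\mid\tau\le t\rho\text{ for some }\rho\in\eta\}$.
In particular, $\sem{t}_k(\dn\rho)=\dn(t\rho)$.
\end{lemma}

\begin{proof}
The right-hand side is an ideal. We use induction on $t$; the case of a variable
is clear. Let $t=f(\vec t\,)$. By the induction hypothesis, each $t\rho$ with
$\rho\in\eta$ is a generator (G1), and each generator (G1) lies below such a
$t\rho$. A generator (G2) would give $l\rho'\le t\rho$ for an upper left-hand side
$l$ with root $f$, contrary to Lemma~\ref{lem:cap}.
\end{proof}

\begin{lemma}\label{lem:easy}
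Let $l\to r\Leftarrow\Gamma\in\R$, and let $\eta$ satisfy $\Gamma$. For a base
rule, $\sem{l}_k\eta=\sem{r}_k\eta$ for all $k\le\omega$. For an upper rule,
$\sem{r}_\omega\eta\subseteq\sem{l}_\omega\eta$.
\end{lemma}

\begin{proof}
Both sides of a base rule are passive, and $l\rho\le r\rho\le l\rho$ for all
$\rho\in\eta$. So Lemma~\ref{lem:passive} applies. For an upper rule with
$l=f(\vec p)$, a member of $\sem{r}_\omega\eta$ lies in some $\sem{r}_j(\dn\rho)$
with $\rho\in\eta$, by \eqref{eq:cont}. Since $p_i\rho\in\sem{p_i}_\omega\eta$ by
Lemma~\ref{lem:passive}, it is a generator (G2) of $\sem{l}_\omega\eta$.
\end{proof}

Consequently, if $\zeta$ satisfies $\Gamma$, then $\leftrightarrow_{\B,\Gamma}$
preserves $\sem{\cdot}_k\zeta$ for every $k$, and $\to_{\R,\Gamma}$ can only
decrease $\sem{\cdot}_\omega\zeta$. It remains to prove the other inclusion for
upper rules.

\subsection{Matches}

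Consider an upper rule $l\to r\Leftarrow\Gamma$, a $\Theta$-substitution $\nu$ and
a valuation $\eta$ satisfying $\Gamma$. They form an \emph{under-match} of
$l^\flat\nu$ if $\eta(\hat z)\subseteq\dn(z\nu)$ for all $z\in\V(l^\flat)$. They
form an \emph{over-match} if $\eta(\hat z)\supseteq\dn(z\nu)$ for all such $z$. In
both cases $[\eta(\hat z)]=[z\nu]$. The \emph{$k$-value} of the match is
$\sem{r}_k\eta$. If $\rho$ satisfies $\Gamma$, then $l\rho$ has a \emph{trivial}
match of both kinds, given by $z\nu=\hat z\rho$ and $\eta=\dn\rho$.

\begin{lemma}\label{lem:persist}
Assume Case I, and let $k\le\omega$.
\begin{enumerate}
\item[(i)] If $s\to_\asc^*s'$ and $s$ has an under-match with $k$-value $X$, then
$s'$ has an under-match with $k$-value $X'\supseteq X$.
\item[(ii)] If $s\to_\dsc^*s'$ and $s$ has an over-match with $k$-value $X$, then
$s'$ has an over-match with $k$-value $X'\subseteq X$.
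\end{enumerate}
\end{lemma}

\begin{proof}
We prove (i) for a single step. Let the match be given by
$l\to r\Leftarrow\Gamma_1$, $\nu$ and $\eta$. A step inside some $z\nu$ can only
increase $z\nu$. In that case we update $\nu$ and keep the rule and $\eta$.

Otherwise the step is at a non-variable position of $l^\flat$. It is then a base
step, and an instance of an inner overlap. In the notation of
Definition~\ref{def:closed}(ii), we have $s=l^\flat\theta\gamma$ and $s'=u\gamma$
for a $\Theta$-substitution $\gamma$ satisfying $\Gamma_0\theta$. Let $\zeta$
agree with $\eta$ on $\V(l)$ and with $\dn\gamma$ elsewhere. By
Lemma~\ref{lem:passive},
\[
\zeta(\hat z)\subseteq\dn(z\nu)=\sem{z\theta}_k\zeta\qquad(z\in\V(l^\flat)).
\]
So $\zeta$ satisfies $\Gamma$, and $t\leadsto_Lt'$ implies
$\sem{t}_k\zeta\subseteq\sem{t'}_k\zeta$.

Let $l'\to r'\Leftarrow\Gamma'$, $\mu$ and $\kappa$ close the overlap. Put
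$\nu'=\kappa\gamma$ and $\eta'(x)=\sem{x\mu}_k\zeta$. Then $s'=l'^\flat\nu'$, and
$\eta'$ satisfies $\Gamma'$ because $\Gamma\vdash\Gamma'\mu$. For
$z\in\V(l'^\flat)$, the term $z\kappa$ is a proper subterm of $u$, hence passive.
Therefore
\[
\eta'(\hat z)=\sem{\hat z\mu}_k\zeta\subseteq\sem{z\kappa}_k\zeta=\dn(z\nu').
\]
So we have an under-match of $s'$. Its $k$-value is
$\sem{r'\mu}_k\zeta\supseteq\sem{r}_k\zeta=X$.

For (ii), a descending step inside $z\nu$ can only decrease $z\nu$. The rest of
the proof is the same with all inclusions reversed.
\end{proof}

\begin{lemma}\label{lem:common}
Let $l_i\to r_i\Leftarrow\Gamma_i$ be upper rules, let $\rho_i$ satisfy $\Gamma_i$
$(i=1,2)$, and let $j<\omega$. If $l_1\rho_1\le l_2\rho_2$, then some approximant
has both an under-match whose $j$-value includes $\sem{r_1}_j(\dn\rho_1)$ and an
over-match whose $\omega$-value is included in $\sem{r_2}_\omega(\dn\rho_2)$.
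\end{lemma}

\begin{proof}
In Case I, take the common reduct from Lemma~\ref{lem:valley} and apply
Lemma~\ref{lem:persist} to the two trivial matches.

For Case II, let $p_1,p_2$ be linear terms over $\F_1$ with
$p_1\nu_1\le p_2\nu_2$. We claim that $p_1\nu_1'=p_2\nu_2'$ for some
$\nu_1'\ge\nu_1$ and $\nu_2'\le\nu_2$, the order being pointwise. If $p_1$ is a
variable, take $p_2\nu_2$ as the common instance. If $p_2$ is a variable, take
$p_1\nu_1$. Otherwise apply Lemma~\ref{lem:inv}(i) and induction to the arguments,
and combine the results by linearity. Now apply the claim to $l_1^\flat$ and
$l_2^\flat$ with the substitutions of the trivial matches, and keep their
valuations.
\end{proof}

\begin{lemma}\label{lem:live}
Let $l\to r\Leftarrow\Gamma$ be an upper rule, and let $\rho$ satisfy $\Gamma$.
Then no live approximant $t$ is comparable with $l\rho$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:cap} we may assume that $t$ is a subterm of $n$ or $n'$. Suppose
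it is comparable with $l\rho$. We show that $t=l'^\flat\nu$ for an upper rule
$l'\to r'\Leftarrow\Gamma'$, where $[z\nu]=\xi(\hat z)$ for an assignment $\xi$
satisfying $\Gamma'$. By \eqref{eq:min}, $z\nu$ then depends only on $\hat z$. So
$t$ is a redex, a contradiction.

In Case I, $t$ is a normal form without joins, so it admits no ascending or
descending step. Lemma~\ref{lem:valley} gives $l\rho\to_\asc^*t$ or
$l\rho\to_\dsc^*t$. By Lemma~\ref{lem:persist}, $t$ has a match, as required.

In Case II we keep the rule and take $\xi(x)=[x\rho]$. Suppose $t|_p$ is comparable
with $l|_p\rho$, where $l|_p$ has root $g\in\F_1$. If $p$ is the root, then $t|_p$
has its root in $\F_1$ because $t$ is live. Otherwise Lemma~\ref{lem:inv}(ii) gives
a subterm of $t|_p$ with root $g$ and the same class, which is $t|_p$ itself by
\eqref{eq:min}. In both cases Lemma~\ref{lem:inv}(i) shows that $t|_p$ has root $g$
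and that corresponding arguments are comparable. Descending through $l$, we find
$t=l^\flat\nu$ with each $z\nu$ comparable with $\hat z\rho$, hence of the same
class.
\end{proof}

\subsection{Validity of the upper rules}

\begin{lemma}\label{lem:hard}
If $l\to r\Leftarrow\Sigma$ is an upper rule, $\eta$ satisfies $\Sigma$ and
$k<\omega$, then $\sem{l}_k\eta\subseteq\sem{r}_\omega\eta$.
\end{lemma}

\begin{proof}
We use induction on $k$, for all rules and valuations at once. For $j<k$ and
$\zeta$ satisfying $\Gamma$, we first note that
\begin{equation}\label{eq:multi}
u\mstep_{\R,\Gamma}w\quad\text{implies}\quad
\sem{u}_j\zeta\subseteq\sem{w}_\omega\zeta .
\end{equation}
This follows by induction on the multi-step. Reflexivity and the first clause use
monotonicity. For $l'\sigma\mstep r'\sigma'$, the valuation
$\zeta'(x)=\sem{x\sigma}_j\zeta$ satisfies the conditions of the rule. The
hypothesis for $j$, or Lemma~\ref{lem:easy} for a base rule, gives
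\[
\sem{l'\sigma}_j\zeta=\sem{l'}_j\zeta'\subseteq\sem{r'}_\omega\zeta'
\subseteq\sem{r'\sigma'}_\omega\zeta ,
\]
where the last inclusion uses \eqref{eq:multi} for $x\sigma\mstep x\sigma'$.

Now consider the generators of $\sem{l}_k\eta$. The arguments of $l$ are passive.
By Lemma~\ref{lem:passive}, a generator (G1) would be a live approximant below
some $l\rho$ with $\rho\in\eta$. Lemma~\ref{lem:live} excludes this. Likewise, a
generator (G2) lies in $\sem{r'}_j(\dn\rho')$, where $j<k$, $\rho'$ satisfies the
conditions of an upper rule $l'\to r'\Leftarrow\Sigma'$, and $l'\rho'\le l\rho$ for
some $\rho\in\eta$.

Lemma~\ref{lem:common} gives an approximant with an under-match
$(l_1\to r_1\Leftarrow\Gamma_1,\nu_1,\eta_1)$ and an over-match
$(l_2\to r_2\Leftarrow\Gamma_2,\nu_2,\eta_2)$ such that
\[
\sem{r'}_j(\dn\rho')\subseteq\sem{r_1}_j\eta_1,\qquad
\sem{r_2}_\omega\eta_2\subseteq\sem{r}_\omega(\dn\rho)\subseteq\sem{r}_\omega\eta .
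\]
It suffices to show $\sem{r_1}_j\eta_1\subseteq\sem{r_2}_\omega\eta_2$.

Rename the two rules apart. As $l_1^\flat\nu_1=l_2^\flat\nu_2$, they form an
overlay with mgu $\theta$, and there is $\gamma$ with $z\nu_i=z\theta\gamma$ for all
$z\in\V(l_i^\flat)$. Let $\zeta$ agree with $\eta_i$ on $\V(l_i)$ and with
$\dn\gamma$ elsewhere. By Lemma~\ref{lem:passive}, $z\theta$ has the value
$\dn(z\nu_i)$ under $\zeta$ at every index. Thus $\zeta$ satisfies the assumptions
$\Gamma$ of the overlay. Moreover, link steps of $L_1$ can only increase
$\sem{\cdot}_j\zeta$, and link steps of $L_2$ can only decrease
$\sem{\cdot}_\omega\zeta$. Take $u,w$ from Definition~\ref{def:closed}(i). By
Lemma~\ref{lem:easy} and \eqref{eq:multi},
\[
\sem{r_1}_j\eta_1\subseteq\sem{u}_j\zeta\subseteq\sem{w}_\omega\zeta
\subseteq\sem{r_2}_\omega\eta_2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:pres}]
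By \eqref{eq:cont} and Lemmas~\ref{lem:easy} and \ref{lem:hard}, every rule
satisfies $\sem{l}_\omega\eta=\sem{r}_\omega\eta$ whenever $\eta$ satisfies its
conditions. Let $\eta_0(x)=\dn x$. The ideal $\sem{t}_\omega\eta_0$ has class $[t]$.
Hence every $\R$-step preserves $\sem{\cdot}_\omega\eta_0$, and so
$\sem{n}_\omega\eta_0=\sem{n'}_\omega\eta_0$.

We claim that $\sem{t}_\omega\eta_0=\dn t$ for each subterm $t$ of $n$ or $n'$.
This holds for variables. If it holds for the arguments of $t=f(\vec t\,)$, then
$t$ is a generator (G1) and lies above all the others. There is no generator (G2),
by Lemma~\ref{lem:live} if $f\in\F_1$ and by (S2) if $f\in\F_0$. This proves the
claim.

It follows that $n\le n'$. Neither term contains a join, so by
Lemma~\ref{lem:valley} they have a common $\B'$-reduct. In Case I they are
$\B'$-normal, so $n=n'$. In Case II they are $\B$-convertible $\B$-normal forms,
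so $n=n'$ by UNC of $\B$. This contradicts the choice of $n$ and $n'$.
\end{proof}

\section{Proofs of stable confluence}\label{app:aux}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
An unconditional left-linear TRS, finite or not, is confluent if its critical
pairs satisfy (i) \cite{vO97}, or if it is linear and they satisfy (ii)
\cite{Hue80}. We reduce to these results.

Fix an extension of $\F$ interpreted in $A$. For an assignment $\xi$, let $t^\xi$
be obtained by labelling each symbol of $t$ with the values of its arguments under
$\xi$. Let $\B^{\mathrm{lab}}$ consist of the unconditional rules $l^\xi\to r^\xi$
with $l\to r\Leftarrow\Gamma\in\B$ and $\xi$ satisfying $\Gamma$. Since
$l\notin\V$, the labels in $l^\xi$ determine $\xi$ on $\V(l)$. Steps preserve
values. Hence, for $\xi_0(x)=[x]$, the $\B$-steps from $t$ correspond exactly to
the $\B^{\mathrm{lab}}$-steps from $t^{\xi_0}$. So it suffices to show that
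$\B^{\mathrm{lab}}$ is confluent.

Suppose $l_1^{\xi_1}$ unifies with a non-variable subterm $l_2^{\xi_2}|_p$, the
rules being renamed apart. Let $\theta=\mathrm{mgu}(l_1,l_2|_p)$, and let $\xi$
agree with $\xi_i$ on $\V(l_i)$. If $\theta$ binds $x$, then $x$ and $x\theta$ are
corresponding arguments of equally labelled symbols. They therefore have the same
value under $\xi$. If $p$ is the root and the unlabelled rules are variants, so are
the labelled ones. Otherwise the labelled critical pair is
$\langle u^\xi,v^\xi\rangle$ for a conditional critical pair
$\Gamma\Rightarrow\langle u,v\rangle$, and $\xi$ satisfies $\Gamma$. Labelling by
$\xi$ turns steps and multi-steps under $\Gamma$ into steps and multi-steps of
$\B^{\mathrm{lab}}$. Thus $\B^{\mathrm{lab}}$ satisfies (i) or (ii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sp}]
The rules of $\SP$ decrease size. Its critical peaks start from
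$\pi_i(\langle\pi_1(x),\pi_2(x)\rangle)$ and
$\langle\pi_1(\langle x,y\rangle),\pi_2(\langle x,y\rangle)\rangle$, and are joined
at $\pi_i(x)$ and $\langle x,y\rangle$. So $\SP$ is confluent over every signature
and has UNC.

Put $e(t)=\langle\pi_1(t),\pi_2(t)\rangle$. As a presentation take the two
projection rules, with steps $\to_\pi$, and the rule $x\to e(x)$, with steps
$\to_e$. We work over an arbitrary signature. The relation $\to_\pi$ is confluent
by orthogonality.

For $\to_e$, define $x\Rightarrow x$ and $x\Rightarrow e(x)$. If
$s_i\Rightarrow t_i$ for all $i$, let $f(\vec s)\Rightarrow f(\vec t\,)$ and
$f(\vec s)\Rightarrow e(f(\vec t\,))$. Then
${\to_e}\subseteq{\Rightarrow}\subseteq{\to_e^*}$. Put $x^\bullet=e(x)$ and
$f(s_1,\ldots,s_m)^\bullet=e(f(s_1^\bullet,\ldots,s_m^\bullet))$. By induction,
$s\Rightarrow t$ implies $t\Rightarrow s^\bullet$. So $\to_e$ is confluent.

Finally, let $s\to_et$ and $s\to_\pi s'$. We claim that $t\to_\pi^*t'$ and
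$s'\to_e^=t'$ for some $t'$. This is clear for parallel positions. If the
expansion is at or above the projection redex, contract both copies of that redex.
If it is inside a component of the projected pair, it has at most one residual. If
it is at the pair itself, two projection steps lead from $t$ to $s'$. So the two
relations commute strongly, and their union is confluent by the Hindley--Rosen
lemma \cite{BN98}.
\end{proof}

\end{document}
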